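# Phase type multipliers for feedback robustness under real congruence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small phase condition characterizes stability of a matrix feedback loop under all complex congruences. For real linear time-invariant systems under real constant congruences, it is known to be sufficient, and to be necessary at zero and infinite frequency. This paper gives an exact condition for stable real-rational systems with at least two channels whose frequency responses are sectorial on $[0,\infty]$. Such a loop is stable under all real congruences, with uniformly bounded sensitivity, if and only if at each frequency there is a two-parameter phase type multiplier that couples $\omega$ with $-\omega$ and whose inequalities fail in at most one direction. In such a loop the sum of the largest phases can exceed $\pi$, and its sharp bound is $3\pi/2$. The proofs rest on a convexity theorem: for a sectorial matrix $A$ of size at least three, the pairs $(x^*Ax,|x^TAx|)$ form a convex cone. For these matrices we also obtain a formula for the stability radius under real phase-bounded uncertainty.

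## I. Introduction

A standard way to prove that a feedback loop is stable is to separate the graphs of its components by a quadratic form, called a multiplier [2], [3]. Ringh, Mao, Chen, Qiu and Khong [1] showed that the structure of an uncertainty can dictate the structure of the multiplier. In particular, a loop of two matrices withstands all complex congruences exactly when it admits a scalar multiplier of phase type. This is equivalent to the small phase condition of [4], [5].

For linear time-invariant (LTI) systems, the congruences in [1] are real and constant. They describe, for example, two multiports joined by an unknown ideal transformer. In this setting [1, Thms. III.4 and III.5] give sufficiency of the scalar multiplier, but necessity only at $\omega=0$ and $\omega=\infty$. At other frequencies a real uncertainty acts on complex matrices. We ask which multiplier is necessary there, and by how much a robustly stable loop can violate the small phase condition.

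This paper answers both questions for systems that are sectorial at every frequency, when stability is required uniformly in the congruence. A real congruence conserves both the complex power $x^*y$ and the oscillating power $x^Ty$. We record the two in a three-dimensional cone, and prove that this cone is convex for sectorial matrices of size $n\ge3$. Separating two such cones yields a test on a *second smallest* eigenvalue. The test is not necessary for general sectorial $2\times2$ matrices, but continuity in frequency restores necessity for $2\times2$ systems. We also determine exactly which phases are compatible with the test.

The closest precedent is the formula for the real stability radius [6], which involves a second singular value, together with the theory of Hermitian–symmetric inequalities behind it [7]; see also [8]. The doubling of the matrices and the use of a second eigenvalue are ideas from that work, which concerns norm-bounded uncertainty. A real angular stability radius is studied in [9], where it is compared with its complex counterpart and bounded by restriction to a plane. Corollary IV.2 gives an exact formula for a radius of this kind when $n\geq 3$. Necessity of the small phase condition for symmetric systems is treated in [10]. Our cone plays a role similar to that of the Davis–Wielandt shell for unitary similarity [11].

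The paper is organized as follows. Section II gives background. Section III contains the multiplier results, first for matrices and then for systems. Section IV derives their consequences for phases. Section V presents an example, and Section VI concludes. The longer proofs are in the appendix.

## II. Background and notation

*Notation.* Throughout, $n\ge2$ and $j^2=-1$. We write $\mathbb M_n$ for the complex $n\times n$ matrices, $\mathbb{GL}_n(\mathbb R)$ for the invertible real ones, and $\mathbb T$ for the unit circle. A bar denotes entrywise conjugation, and $\operatorname{He}M=(M+M^*)/2$. The second smallest eigenvalue of a Hermitian matrix, counted with multiplicity, is $\lambda_2$. The stable proper real-rational transfer matrices form $\mathbf{RH}_\infty^{n\times n}$.

### A. Sectorial matrices and complex congruence

A matrix $A$ is *sectorial* if $x^*Ax\ne0$ for all $x\ne0$. It can then be written as $A=R^*\operatorname{diag}(e^{j\phi_1},\dots,e^{j\phi_n})R$, with $R$ invertible and
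$$\overline\phi(A)=\phi_1\ge\dots\ge\phi_n=\underline\phi(A),\qquad \phi_1-\phi_n<\pi .$$
The $\phi_i$ are the *phases* of $A$, and the arguments of $x^*Ax$ fill $[\phi_n,\phi_1]$; see [4]. The *phase center* is $c(A)=(\phi_1+\phi_n)/2$. For a pair $A,B$, we choose the branches so that $c(A)+c(B)\in(-\pi,\pi]$. A matrix is *strictly accretive* if $\operatorname{He}A\succ0$.

For sectorial $A,B$, [1, Thm. III.2] states that $I+T^*ATS^*BS$ is invertible for all invertible complex $T,S$ if and only if $zA$ and $\bar zB$ are strictly accretive for some $z\in\mathbb T$. Equivalently,
$$\overline\phi(A)+\overline\phi(B)<\pi,\qquad \underline\phi(A)+\underline\phi(B)>-\pi. \tag{1}$$

### B. Real congruence and power balance

For $T,S\in\mathbb{GL}_n(\mathbb R)$, the matrix $I+T^TATS^TBS$ is similar to $I+(TS^T)^TA(TS^T)B$. We therefore usually take $S=I$.

For $x\in\mathbb C^n$, let $[x]$ be the real $n\times2$ matrix with columns $\operatorname{Re}x$ and $\operatorname{Im}x$. If $N=[x]^T[y]$, then
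$$
\begin{gathered}
x^*y=N_{11}+N_{22}+j(N_{12}-N_{21}),\qquad x^Ty=N_{11}-N_{22}+j(N_{12}+N_{21}),\\
|x^*y|^2-|x^Ty|^2=4\det N .
\end{gathered}\tag{2}
$$
Given a real $T$ and a vector $u$, put $v=Bu$, $x=Tv$ and $d=(I+T^TATB)u$. Then
$$x^*Ax+u^*B^*u=v^*d,\qquad x^TAx+u^TBu=v^Td. \tag{3}$$
This leads to the *balance equations*
$$x^*Ax+u^*B^*u=0,\qquad x^TAx+u^TBu=0. \tag{4}$$

**Lemma II.1.** Let $A,B\in\mathbb M_n$.

(i) If (4) has only the zero solution, then $I+T^TATB$ is invertible for all real $T$, with inverse bounded uniformly in $T$.

(ii) If (4) has a solution with $|x^*Ax|\ne|x^TAx|$, then $I+T^TATB$ is singular for some $T\in\mathbb{GL}_n(\mathbb R)$.

*Proof.* (i) By compactness, the moduli of the left sides of (4) sum to at least $\varepsilon(\|x\|^2+\|u\|^2)$ for some $\varepsilon>0$. Hence (3) gives $\varepsilon\|u\|\le2\|B\|\|d\|$.

(ii) Put $X=[x]$, $Y=[Ax]$, $U=[u]$ and $V=[Bu]$. By (2), $X^TY=-V^TU$, and this matrix is invertible. Thus
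$$\mathbb R^n=\operatorname{range}V\oplus\ker U^T=\operatorname{range}X\oplus\ker Y^T.$$
Choose $T$ with $TV=X$ that maps $\ker U^T$ bijectively onto $\ker Y^T$. It is invertible, and $Y^TT=-U^T$ holds on both summands. So $TBu=x$ and $T^TAx=-u\neq0$. ∎

Call $x$ *isotropic* for $A$ if $x^TAx=0$. Every two-dimensional complex subspace contains a nonzero isotropic vector. Define the *power cone* of $A$ and its *floor* by
$$\Sigma(A)=\{(x^*Ax,|x^TAx|):x\in\mathbb C^n\},\qquad F(A)=\{x^*Ax:x^TAx=0\}.$$
The cone $\Sigma(-\bar B)$ consists of the points $(-u^*B^*u,|u^TBu|)$. Multiplying $u$ by a unimodular number changes the argument of $u^TBu$ freely. Hence, for sectorial $A$ and $B$, (4) has only the zero solution exactly when $\Sigma(A)\cap\Sigma(-\bar B)=\{0\}$.

## III. Multipliers for stability under real congruence

### A. Multipliers with one exceptional direction

For $z\in\mathbb T$ and $t\in[0,1]$, let
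$$H(z,t)=\begin{bmatrix}zI&tI\\ tI&\bar zI\end{bmatrix},\qquad Q_A(z,t)=\operatorname{He}\left(H(z,t)\begin{bmatrix}A&0\\0&\bar A\end{bmatrix}\right).$$
The phase type multiplier $\left[\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right]$ strictly separates the doubled loop of $A\oplus\bar A$ and $B\oplus\bar B$, in the sense of [1], when $Q_A(z,t)\succ0$ and $Q_B(\bar z,t)\succ0$. We allow one of these $4n$ eigenvalues to have the wrong sign, and define
$$\nu(A,B)=\max_{z\in\mathbb T,\;0\le t\le1}\lambda_2\big(Q_A(z,t)\oplus Q_B(\bar z,t)\big). \tag{5}$$
The function $\nu$ is continuous and symmetric in $A$ and $B$.

The matrix $Q_A(z,t)$ preserves the real subspace of vectors $(x,\bar x)$, which spans $\mathbb C^{2n}$. Its eigenvalues are therefore those of the real quadratic form
$$q_A(x)=\operatorname{Re}(z\,x^*Ax+t\,x^TAx)\quad\text{on }\mathbb C^n\cong\mathbb R^{2n}.$$
We write $q_B$ for the form of $Q_B(\bar z,t)$.

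**Proposition III.1.** Let $A,B\in\mathbb M_n$ and $\nu=\nu(A,B)>0$. Then, for every real $T$, the matrix $I+T^TATB$ is invertible and
$$\|(I+T^TATB)^{-1}\|\le 2\|B\|/\nu .$$

*Proof.* Let $(z,t)$ attain (5). Take $u\ne0$ and $v,x,d$ as in (3). The complex multiples of $(x,u)$ form a real plane. By the Courant–Fischer theorem, some $\zeta\in\mathbb T$ satisfies
$$\nu(\|x\|^2+\|u\|^2)\le q_A(\zeta x)+q_B(\zeta u)=\operatorname{Re}(z\,v^*d+t\zeta^2v^Td)\le2\|B\|\|u\|\|d\|.\qquad∎$$

**Remark III.1.** Both the coupling $t$ and the exceptional direction are needed to improve on (1). If $t=0$, all eigenvalues have even multiplicity. If $q_A$ is positive definite, then $q_A(x)+q_A(jx)=2\operatorname{Re}(zx^*Ax)$ shows that $zA$ is strictly accretive, and likewise for $B$.

### B. Necessity for sectorial matrices

The converse depends on the following analogue of the Toeplitz–Hausdorff theorem.

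**Theorem III.1.** Let $A\in\mathbb M_n$ be sectorial, and let $m(w)=\min\{|x^TAx|:x^*Ax=w\}$. Then
$$\operatorname{conv}\Sigma(A)\setminus\Sigma(A)=\{(w,r):w\in\operatorname{conv}F(A),\ 0\le r<m(w)\}. \tag{6}$$
If $n\ge3$, then $\Sigma(A)$ is convex.

*Proof.* See Appendix A. ∎

**Theorem III.2.** Given sectorial $A,B\in\mathbb M_n$ with $n\ge3$, the following statements are equivalent:

(i) $I+T^TATB$ is invertible for all $T\in\mathbb{GL}_n(\mathbb R)$, with inverse bounded uniformly in $T$;

(ii) there is a $\theta_0>0$ such that $\det(I+e^{j\theta}T^TATS^TBS)\ne0$ for all $T,S\in\mathbb{GL}_n(\mathbb R)$ and all $\theta\in(-\theta_0,\theta_0)$;

(iii) $\Sigma(A)\cap\Sigma(-\bar B)=\{0\}$;

(iv) there are $z\in\mathbb T$ and $\gamma\in\mathbb R$ such that, for all nonzero $x$ and $u$,
$$\operatorname{Re}(z\,x^*Ax)+\gamma|x^TAx|>0,\qquad \operatorname{Re}(\bar z\,u^*Bu)-\gamma|u^TBu|>0; \tag{7}$$

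(v) $\nu(A,B)>0$.

Moreover, for $n\geq3$, invertibility in (i) without the uniform bound implies $\nu(A,B)\ge0$. For $n=2$, statements (i)–(iii) remain equivalent, and (iv) ⇒ (v) ⇒ (i).

*Proof.* See Appendix B. ∎

Neither sectoriality nor the assumption $n\geq3$ can be omitted from the implication (i) ⇒ (v).

**Example III.1.** Let $B=I_n$ and
$$A=\begin{bmatrix}-1+j&2\\-2&-1+j\end{bmatrix}\oplus I_{n-2}.$$
The vectors $e_\pm=(1,\pm j,0,\dots,0)^T/\sqrt2$ are isotropic eigenvectors of $A$, with eigenvalues $a_+=-1+3j$ and $a_-=-1-j$. Write $x=\xi_+e_++\xi_-e_-+x'$, with $x'$ orthogonal to $e_\pm$.

The first equation in (4) gives $|\xi_-|^2=3|\xi_+|^2$ and $\|x'\|^2+\|u\|^2=4|\xi_+|^2$. The second gives $2\sqrt6\,|\xi_+|^2\le\|x'\|^2+\|u\|^2$. Hence $x=u=0$, and (i) holds by Lemma II.1.

Now restrict the forms to the complex lines through $e_+$, through $e_-$, and through an isotropic $u$. This shows that the eigenvalue in (5) is at most each of $\operatorname{Re}(za_+)$, $\operatorname{Re}(za_-)$ and $\operatorname{Re}z$. Since $a_++3a_-+4=0$, statement (v) fails. Both matrices are sectorial when $n=2$, whereas $A$ is not sectorial when $n\ge3$.

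### C. Multipliers for LTI systems

For a real system, the doubled matrix is $G(j\omega)\oplus G(-j\omega)$, so $t$ couples opposite frequencies. The exception at $n=2$ now disappears.

**Theorem III.3.** Let $G,K\in\mathbf{RH}_\infty^{n\times n}$, $n\ge2$, and suppose that $G(j\omega)$ and $K(j\omega)$ are sectorial for all $\omega\in[0,\infty]$. The following statements are equivalent:

(i) $(I+T^TGTK)^{-1}\in\mathbf{RH}_\infty^{n\times n}$ for all $T\in\mathbb{GL}_n(\mathbb R)$, with $\mathbf H_\infty$ norm bounded uniformly in $T$;

(ii) $\nu(G(j\omega),K(j\omega))>0$ for all $\omega\in[0,\infty]$.

*Proof.* See Appendix C. ∎

**Remark III.2.** The proof of (ii) ⇒ (i) does not use sectoriality. If $G$ or $K$ is strictly proper, the same argument gives stability for every $T$ from positivity of $\nu$ at finite frequencies. For $n\ge3$, Theorem III.2 shows that stability for every $T$, even without a uniform bound, forces $\nu\ge0$ wherever both responses are sectorial.

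## IV. Phases of robustly stable loops

### A. Violation of the small phase condition

We next determine which phases can occur when the test holds.

**Lemma IV.1.** If $A$ is sectorial, then $e^{jc(A)}\in\operatorname{conv}F(A)$.

*Proof.* First let $n=2$, and let $x\ne0$ be isotropic. Since $x^*Ax\ne0$, the vector $x$ is not a multiple of a real vector. Thus $R=\begin{bmatrix}x&\bar x\end{bmatrix}$ is invertible, and
$$R^*AR=\begin{bmatrix}a&b\\0&d\end{bmatrix}.$$
Sectoriality gives $a+d\ne0$. The nonzero vector $y=-bx+(a+d)\bar x$ satisfies
$$y^TAy=0,\qquad y^*Ay=d\,(|a+d|^2-|b|^2).$$
The real factor is positive, again by sectoriality. Hence $a,d\in F(A)$. Since $ad=|\det R|^2\det A$, their arguments in $[\phi_2,\phi_1]$ sum to $\phi_1+\phi_2$. This proves the claim for $n=2$.

For general $n$, choose a real $n\times2$ matrix $V$ of rank two whose complex range contains a vector $x$ with $\arg x^*Ax=\overline\phi(A)$. Then $c(V^TAV)\ge c(A)$ and $F(V^TAV)\subset F(A)$. So $F(A)$ has a point of argument at least $c(A)$. Using $\underline\phi(A)$ in the same way gives a point of argument at most $c(A)$. ∎

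**Theorem IV.1.** Let $\alpha_1\ge\dots\ge\alpha_n$ and $\beta_1\ge\dots\ge\beta_n$ satisfy $\alpha_1-\alpha_n<\pi$ and $\beta_1-\beta_n<\pi$. Put $c_\alpha=(\alpha_1+\alpha_n)/2$ and $c_\beta=(\beta_1+\beta_n)/2$, and assume $c_\alpha+c_\beta\in(-\pi,\pi]$. The following statements are equivalent:

(i) there are sectorial $A,B\in\mathbb M_n$ with these phases and $\nu(A,B)>0$;

(ii) for some $\delta\in\mathbb R$, the interval $J=(-\pi/2,\pi/2)$ contains $c_\alpha+\delta$, $c_\beta-\delta$, and all but at most one of the $2n$ numbers $\alpha_i+\delta$, $\beta_i-\delta$.

*Proof.* Assume (i), and let $(z,t)$ attain (5). One of the two forms is positive definite, and by symmetry we take it to be $q_B$. By Remark III.1, we can write $z=e^{j\delta}$ with all $\beta_i-\delta\in J$.

On the complex line through an isotropic unit vector $x$, the Rayleigh quotient of $q_A$ is the constant $\operatorname{Re}(zx^*Ax)$. This line is a real plane, so the constant is positive. Lemma IV.1 gives $c_\alpha+\delta\in J$ modulo $2\pi$, and the normalization of $c_\alpha+c_\beta$ excludes a nonzero multiple of $2\pi$.

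Thus all $\alpha_i+\delta$ lie in $(-\pi,\pi)$. By Sylvester's law of inertia, the number outside $J$ equals the number of nonpositive eigenvalues of $\operatorname{He}(zA)$. It is at most one, because every two-dimensional subspace contains a nonzero isotropic vector.

Conversely, assume (ii). By symmetry and rotation, we may take $\delta=0$ and all $\beta_i\in J$. Then $B=\operatorname{diag}(e^{j\beta_i})$ satisfies the second inequality in (7), with $z=1$ and any $0<\gamma<\min_i\cos\beta_i$.

Let $D=\operatorname{diag}(e^{j\alpha_i})$ and $A=R^*DR$, where $\xi=Rx$ is given, for a parameter $L\geq1$, by
$$\xi_1=L(x_1+jx_n)+(x_1-jx_n),\qquad \xi_n=L(x_1+jx_n)-(x_1-jx_n),$$
and $\xi_i=x_i$ otherwise. Then $x^*Ax=\xi^*D\xi$ and, uniformly in $L$,
$$x^TAx=\tfrac L2(\xi_1-\xi_n)(e^{j\alpha_1}\xi_1+e^{j\alpha_n}\xi_n)+O(\|\xi\|^2).$$
We have $\cos\alpha_1+\cos\alpha_n>0$, and $\cos\alpha_i>0$ for $1<i<n$. Hence $|\xi_1|\ne|\xi_n|$ on the compact set where $\|\xi\|=1$ and $\operatorname{Re}\xi^*D\xi\le0$. The coefficient of $L$ is bounded away from zero there. The first inequality in (7) therefore holds for large $L$, and Theorem III.2 gives $\nu(A,B)>0$. ∎

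**Corollary IV.1.** Let $G,K$ satisfy the assumptions and the equivalent conditions of Theorem III.3. Then, at every frequency,
$$\overline\phi(G)+\overline\phi(K)<\tfrac{3\pi}2,\qquad \underline\phi(G)+\underline\phi(K)>-\tfrac{3\pi}2 .$$
For every $n\ge2$, the constant $3\pi/2$ is the smallest possible.

*Proof.* In Theorem IV.1(ii), an exceptional number is less than $\pi/2$ away from a center in $J$. It thus lies in $(-\pi,\pi)$, which proves the bounds.

For sharpness, fix a small $\varepsilon>0$, and put $z=e^{j(\pi/2-\varepsilon)}$ and $\gamma=\frac12\sin\varepsilon$. Apply the preceding construction to the phases $(\pi-2\varepsilon,0,\dots,0)$, and multiply the result by $\bar z$. This gives a strictly accretive $A$, with extreme phases $\pm(\pi/2-\varepsilon)$, that satisfies the first inequality in (7). The second holds for $B=e^{j\varphi}I$ when $\varphi$ is in a neighborhood of $[0,\pi-2\varepsilon]$.

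Let $\sigma=(s-1)/(s+1)$. On the closed unit disc, the function
$$f_\rho(\sigma)=\arctan(\rho\sigma)/\operatorname{artanh}\rho,\qquad 0<\rho<1,$$
satisfies $|f_\rho|\le1$ and $f_\rho(j)=j$, and its real part tends uniformly to zero as $\rho\to1$. Let $f$ be a sufficiently accurate Taylor polynomial of $f_\rho$, with $\rho$ close to one, and put
$$G=\tfrac12(A+\bar A)+\tfrac1{2j}(A-\bar A)f(\sigma).$$
This system is real-rational and stable. Its values are close to the segment from $A$ to $\bar A$, so they are strictly accretive. Also, $G(j)$ is as close to $A$ as desired, so the first inequality in (7) holds on a band around $\omega=1$.

Take a continuous nonnegative bump supported in that band, with maximum $\pi-2\varepsilon$ at $\omega=1$. Writing $\sigma(j\omega)=e^{j\chi}$, approximate the bump uniformly by a sine polynomial $\sum b_l\sin l\chi$. Let $K=kI$, where $k$ is a sufficiently accurate Taylor polynomial of $\exp(\sum b_l\sigma^l)$.

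Then (7) holds on the band. Outside it, both responses are strictly accretive, so (7) holds with $z=1$ and $\gamma=0$. At $\omega=1$, the sum of the largest phases is arbitrarily close to $3\pi/2-3\varepsilon$. ∎

### B. Real phase-bounded uncertainty

Let $\alpha_{\mathbb R}(A)$ be the infimum of those $\alpha\in(0,\pi/2)$ for which $I+A\Delta$ is singular for some real sectorial $\Delta$ with phases in $[-\alpha,\alpha]$. Set $\alpha_{\mathbb R}(A)=\pi/2$ if there is no such $\alpha$.

**Corollary IV.2.** If $A\in\mathbb M_n$ is sectorial and $n\ge3$, then
$$\cos\alpha_{\mathbb R}(A)=\inf\left\{\frac{|\operatorname{Im}z|}{\sqrt{1-t^2}}:\ z\in\mathbb T,\ 0\le t<\operatorname{Re}z,\ \lambda_2(Q_A(z,t))>0\right\},$$
where the infimum of the empty set is taken to be one.

*Proof.* Fix $\alpha\in(0,\pi/2)$, and consider the convex cone
$$E=\{(w,r):0\le r\le\operatorname{Re}w,\ (\operatorname{Im}w)^2\le\tan^2\alpha\,((\operatorname{Re}w)^2-r^2)\}.$$
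Let $\Delta$ be real with phases in $[-\alpha,\alpha]$. Split $N=[u]^T\Delta[u]$ into its symmetric and skew parts $N_s$ and $N_a$. The phase bound gives $(\tan\alpha)N_s+jN_a\succeq0$. Taking the determinant and using (2) yields $\Sigma(\Delta)\subset E$.

Let $B_\alpha$ be the direct sum of a planar rotation through $\alpha$ and $I_{n-2}$. For $u$ in the first two coordinates, $N_s=(\cos\alpha)[u]^T[u]$ and the determinant above vanishes. These vectors give the whole curved boundary of $E$. Hence $\Sigma(B_\alpha)=E$ by Theorem III.1.

For $t\ge0$, the Cauchy–Schwarz inequality and its equality case show that $\operatorname{Re}(\bar zw)-tr>0$ on $E\setminus\{0\}$ exactly when
$$\operatorname{Re}z>\sqrt{t^2+(\operatorname{Im}z)^2\tan^2\alpha}. \tag{8}$$
Equivalently, $t<\operatorname{Re}z$ and $|\operatorname{Im}z|/\sqrt{1-t^2}<\cos\alpha$. If (8) holds and $\lambda_2(Q_A(z,t))>0$, then $\nu(A,\Delta)>0$ for every such $\Delta$. Thus $\alpha\le\alpha_{\mathbb R}(A)$.

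Conversely, let $\alpha<\alpha_{\mathbb R}(A)$. The cones $\Sigma(A)$ and $\Sigma(-B_\alpha)$ have no common point with $r\ne|w|$. Indeed, Lemma II.1 would then give a destabilizing $\Delta=TB_\alpha T^T$.

The only other possible common ray is that of $(-1,1)$. If this point were in $\Sigma(A)$, then $f=e^{jc(A)}$ would have negative real part. By Lemma IV.1 and convexity, $(-1+sf,1)\in\Sigma(A)$ for $s>0$. For small $s$, this point lies in $\Sigma(-B_\alpha)$ and has $r\ne|w|$, a contradiction.

Thus (7) holds with $B=B_\alpha$. A negative $\gamma$ can be replaced by zero, because $(w,r)\in E$ implies $(w,0)\in E$. Lemma B.2 below gives $t\in[0,\gamma]$ with $\lambda_2(Q_A(z,t))>0$, and this pair satisfies (8). ∎

## V. A numerical example

Consider
$$G(s)=\begin{bmatrix}1&\frac85\frac{1-s}{1+s}\\0&1\end{bmatrix},\qquad K(s)=k(s)I_2,\qquad k(s)=\left(\frac{s+5}{5s+1}\right)^2 .$$
Both systems are sectorial at all frequencies. At $\omega=1$, the phases of $G$ are $\pm\arcsin(4/5)$ and those of $K$ are $-2\arctan(12/5)$. The smallest phases sum to about $-187.9^\circ$. So (1) fails, and the scalar multiplier of [1] does not exist.

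The test (5) succeeds at this frequency with $z=(5-12j)/13$ and $t=24/65$. The eigenvalues of $q_K$ are $1/65$ and $49/65$. On the real hyperplane $x=(a_1+jb_1,a_2)$,
$$13\,q_G(x)=9.8(a_1^2+a_2^2)-19.2\,a_1a_2+0.2\,b_1^2-0.32\,a_2b_1,$$
which is positive definite.

Stability for every real $T$ can also be checked directly, without a frequency grid. Put $\chi=2\arctan\omega$, $b=\frac{12}5\sin\chi$ and $\varphi=2\arctan b$, so that $k=|k|e^{-j\varphi}$. Let $|k|TT^T$ have eigenvalues $e^{\mu\pm\eta}$ and off-diagonal entry $e^\mu y$. Then $|y|\le|\sinh\eta|$, and the loop determinant vanishes exactly when
$$\cosh(\mu-j\varphi)+\cosh\eta+\tfrac45e^{-j\chi}y=0.$$
The real part forces $\cos\varphi<0$, that is, $b>1$. Put $p=\frac45|\cos\chi|$ and $r=(b^2-1)/6$. Eliminating $\mu$ by means of the imaginary part gives
$$\sqrt{1+y^2}\le p|y|+\sqrt{\cos^2\varphi+r^2y^2}.$$
Completing squares shows that $p+r\le24/25$ and $\cos^2\varphi\le(b^2-1)/8\le r$. By the Cauchy–Schwarz inequality, the right side is at most
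$$\sqrt{p+r}\,\sqrt{1+(p+r)y^2}<\sqrt{1+y^2}.$$
The determinant therefore has no zeros on the extended imaginary axis. The homotopy in Appendix C gives stability for all $T\in\mathbb{GL}_2(\mathbb R)$.

## VI. Conclusions

For stable systems that are sectorial at every frequency, uniform robustness under real congruence is characterized by a phase type multiplier with one exceptional direction. One of the $2n$ phases may leave the half-plane required by the small phase theorem, and the sum of the largest phases may approach $3\pi/2$. The results do not decide nonuniform stability when $\nu=0$, nor its converse for $n=2$. Example III.1 shows that an exact test without sectoriality would need a different kind of certificate.

## Appendix

We use two elementary facts about a sectorial $A$. First, its values $x^*Ax$ on the unit sphere lie in a compact subset of an open half-plane bounded by a line through the origin. Hence $\Sigma(A)$ and $\operatorname{conv}\Sigma(A)$ are closed, and their nonzero points have $w\ne0$. Second, $A^T$ has the same numerical range as $A$. So $A+A^T$ is sectorial, and in particular invertible.

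### A. Proof of Theorem III.1

*Step 1: for each $w$, the values of $|x^TAx|$ subject to $x^*Ax=w$ form an interval.* The case $w=0$ is trivial, so we may scale $A$ to have $w=1$. Linearly dependent solutions give the same value, so let $x,x'$ be independent solutions.

Put $M=(A-A^*)/(2j)$, and multiply $x'$ by a unimodular number so that $\operatorname{Re}x^*Mx'=0$. For $y$ on the segment from $x$ to $x'$, the number $y^*Ay$ is real and nonzero, hence positive. Normalizing gives a path of solutions.

*Step 2: merging two vectors.* Let $w=x^*Ax+x'^*Ax'$ and $r=|x^TAx|+|x'^TAx'|$. We claim that:

(a) some $y$ satisfies $y^*Ay=w$ and $|y^TAy|\ge r$;

(b) either some $y$ satisfies $y^*Ay=w$ and $|y^TAy|\le r$, or $w$ is a sum of two points of $F(A)$.

Both claims are immediate for dependent vectors. Otherwise, identify the span of $x,x'$ with $\mathbb C^2$, and let $A_0$ represent the form $y^*Ay$ there. The quadratic form factors as $y^TAy=(\ell_1y)(\ell_2y)$, with row vectors $\ell_1,\ell_2$.

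For a Hermitian $2\times 2$ matrix $Z$, write $Z^{ik}=\ell_iZ\ell_k^*$. The positive definite matrix $Z=xx^*+x'x'^*$ satisfies
$$\operatorname{tr}(A_0Z)=w,\qquad |Z^{12}|\le r\le\sqrt{Z^{11}Z^{22}}.$$
For a rank-one matrix $yy^*$, both outer expressions in the inequality equal $|y^TAy|$.

The Hermitian matrices $D$ with $\operatorname{tr}(A_0D)=0$ form a real space of dimension at least two. We can therefore impose one more real linear condition and still have $D\ne0$. Such a $D$ is indefinite, by sectoriality. So $Z+sD$ is positive semidefinite on an interval $[0,s_0]$ and has the form $yy^*$ at $s=s_0$. This $y$ satisfies $y^*Ay=w$.

For (a), choose $D$ with $(D^{11},D^{22})=\kappa(Z^{11},Z^{22})$. This is at most one condition, since $Z^{11}=Z^{22}=0$ implies $\ell_1=\ell_2=0$. Changing the sign of $D$ if needed, take $\kappa\ge0$. Then $|y^TAy|\ge r$.

For (b), first suppose $Z^{12}\ne0$, and choose $D$ with $D^{12}=-\kappa Z^{12}$ and $\kappa\ge0$. If $\kappa s_0\le1$, then $|y^TAy|\le r$. Otherwise, replace $Z$ by $Z+D/\kappa$.

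It remains to treat $Z^{12}=0$. Write $Z=CC^*$. The rows $\ell_1C$ and $\ell_2C$ are orthogonal. After multiplying $C$ on the right by a unitary matrix, each column of $C$ is annihilated by $\ell_1$ or by $\ell_2$. Both columns are then isotropic, which proves (b).

*Step 3: proof of (6).* A point $(w,r)\in\operatorname{conv}\Sigma(A)$ is a finite sum of points of $\Sigma(A)$. Repeated use of (a) gives a point $(w,r')\in\Sigma(A)$ with $r'\ge r$.

Next, starting from the original sum, apply (b) to a non-isotropic vector and any other vector for as long as this is possible. Each application preserves $w$ and does not increase the second coordinate. It also decreases the number of vectors plus the number of non-isotropic vectors. The process thus ends with a single vector or with only isotropic vectors. So either $m(w)\le r$ or $w\in\operatorname{conv}F(A)$.

With Step 1, this proves the inclusion "$\subset$" in (6). For the other inclusion, note that $(w,0)$ and $(w,m(w))$ lie in $\operatorname{conv}\Sigma(A)$ whenever $w\in\operatorname{conv}F(A)$.

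*Step 4: the case $n\ge3$.* Since $A+A^T$ is invertible, there are complex coordinates in which $x^TAx=\sum\xi_i^2$. The nonzero isotropic vectors are then $\xi=a+jb$, where $a,b\in\mathbb R^n$ are orthogonal and have equal nonzero length. This set is connected for $n\ge3$.

Hence $F(A)\setminus\{0\}$ is a connected cone in an open half-plane, and $F(A)$ is convex. As $m$ vanishes on $F(A)$, the set (6) is empty. ∎

### B. Proof of Theorem III.2

**Lemma B.1.** Let $A$ be sectorial, $x\ne0$, and $|x^TAx|=|x^*Ax|$. Every neighborhood of $x$ contains a vector $y$ with $|y^TAy|<|y^*Ay|$.

*Proof.* By restricting to a real plane containing $\operatorname{Re}x$ and $\operatorname{Im}x$, we may assume $n=2$. By (2),
$$f(y):=|y^*Ay|^2-|y^TAy|^2=4\det[y]\,\det[Ay].$$
Both determinants are Hermitian forms of signature $(1,1)$. Each vanishes on a circle in the complex projective line and changes sign across it.

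If the circles differ, then $x$ is a limit of points lying on exactly one of them, and $f$ takes positive values near each such point. If they coincide, then $f$ is a constant multiple of $(\det[y])^2$. The constant is positive, because $f>0$ at a nonzero isotropic vector. ∎

The next lemma is a form of a result of Bernhardsson, Rantzer and Qiu [7]. We include a short proof.

**Lemma B.2.** Let $M$ be Hermitian, $A\in\mathbb M_n$ and $\gamma\ge0$. Suppose that $x^*Mx+\gamma|x^TAx|>0$ for all $x\ne0$. Then, for some $t\in[0,\gamma]$, the form $x^*Mx+t\operatorname{Re}x^TAx$ is positive definite on a real hyperplane of $\mathbb C^n$.

*Proof.* Choose $\varepsilon>0$ such that $M_0=M-\varepsilon I$ also satisfies the hypothesis. Let $t\in[0,\gamma]$ be the least number for which $x^*M_0x+t|x^TAx|\ge0$ for all $x$. If $t=0$, we are done.

Otherwise, by compactness, equality holds at some $x_0\ne0$. The hypothesis gives $x_0^TAx_0\ne0$, and we scale $x_0$ so that this number is positive. Put $q_0(x)=x^*M_0x+t\operatorname{Re}x^TAx$, so that $q_0(x_0)=0$.

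Let $h$ lie in the hyperplane $\operatorname{Im}x_0^T(A+A^T)h=0$. For real $s\to0$, the number $(x_0+sh)^TA(x_0+sh)$ has imaginary part $O(s^2)$. Its modulus thus exceeds its real part by $O(s^4)$. Hence $q_0(x_0+sh)\ge-O(s^4)$, which forces $q_0(h)\ge0$. Adding $\varepsilon\|h\|^2$ completes the proof. ∎

*Proof of Theorem III.2.*

(i) ⇒ (ii). With $L=T^TATB$,
$$I+e^{j\theta}L=e^{j\theta}\big(I+L+(e^{-j\theta}-1)I\big).$$
This is invertible for all $T$ when $|\theta|$ is less than the reciprocal of the uniform bound.

(ii) ⇒ (iii). Suppose that (4) has a nonzero solution. Then $x$ and $u$ are both nonzero, and
$$\frac{|x^TAx|}{|x^*Ax|}=\frac{|u^TBu|}{|u^*Bu|}.$$
If this ratio is not one, Lemma II.1(ii) contradicts (ii).

If it is one, Lemma B.1 and the intermediate value theorem give $x',u'$, arbitrarily close to $x,u$, whose ratios are equal and less than one. For a correspondingly small $\theta$, the number $x'^*Ax'$ is a positive multiple of $-u'^*(e^{j\theta}B)^*u'$. Multiplying $u'$ by a complex scalar gives a solution of (4) for $(A,e^{j\theta}B)$. Lemma II.1(ii) again contradicts (ii).

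(iii) ⇒ (i) is Lemma II.1(i), and (v) ⇒ (i) is Proposition III.1.

(iv) ⇒ (v). By symmetry, assume $\gamma\ge0$. Taking $u$ real in (7) shows that $\gamma<1$. Lemma B.2 gives $t\in[0,\gamma]$ for which $q_A$ is positive definite on a real hyperplane. By (7), $q_B$ is positive definite. Hence $\nu(A,B)>0$.

None of these implications uses $n\ge3$.

(iii) ⇒ (iv). For $n\ge3$, Theorem III.1 gives
$$\operatorname{conv}\Sigma(A)\cap\operatorname{conv}\Sigma(-\bar B)=\{0\}. \tag{9}$$
For any $n$, (9) and sectoriality imply that zero is outside the compact convex hull of the points
$$(x^*Ax,|x^TAx|),\qquad (u^*B^*u,-|u^TBu|),\qquad \|x\|=\|u\|=1.$$
Some functional $\operatorname{Re}(zw)+\gamma r$ is positive on this hull. Necessarily $z\ne0$, and normalizing gives (7).

Finally, let $n\ge3$ and assume only invertibility for all $T$. By Lemma II.1(ii), the two convex cones meet only within the surface $r=|w|$. This surface contains no two-dimensional convex set. Each cone has dimension at least two, as is seen from real vectors and isotropic vectors.

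If a cone is planar, its plane contains the $r$-axis. Otherwise $|x^TAx|$ would be a positive semidefinite Hermitian form, and the isotropic vectors would form a subspace. That is impossible, since $A+A^T$ is invertible and $n\ge2$.

Suppose that the relative interiors had a common point. If either cone is three-dimensional, their intersection has dimension at least two. If both are planar, their planes coincide, with the same conclusion. So the relative interiors are disjoint.

The cones can therefore be separated by a hyperplane through the origin [12, Thms. 11.3 and 11.7]. This gives (7) with nonstrict inequalities. Real vectors show that $z\ne0$. After normalizing and using symmetry, they also show that we may take $0\le\gamma\le1$. Applying Lemma B.2 with $M=\operatorname{He}(zA)+\varepsilon I$ gives $\nu(A,B)\ge-\varepsilon$ for every $\varepsilon>0$. ∎

### C. Proof of Theorem III.3

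Assume (ii). Proposition III.1, applied to $\sqrt\tau\,T$, gives
$$\det(I+\tau T^TG(j\omega)TK(j\omega))\ne0\qquad(0\le\tau\le1,\ 0\le\omega\le\infty).$$
Negative frequencies follow by conjugation. By the argument principle, the number of zeros in the right half-plane is independent of $\tau$, and it is zero at $\tau=0$. The loop is thus stable. Since $\nu$ has a positive minimum on $[0,\infty]$, Proposition III.1 also gives the uniform bound.

Assume (i). For $n\ge3$, apply Theorem III.2 at each frequency. Let $n=2$, and write $A=G(j\omega)$ and $B=K(j\omega)$. Statement (iii) of Theorem III.2 holds at each frequency, and it suffices to prove (9).

*Step 1: the convex hulls of the floors meet only at zero.* The matrices $G(0)$ and $K(0)$ are real and sectorial. Their numerical ranges are convex and symmetric about the real axis, so each matrix is strictly accretive up to sign. Opposite signs would give a nonzero real solution of (4). Replacing $(G,K)$ by $(-G,-K)$ if necessary, we may assume that both are strictly accretive at $\omega=0$.

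The isotropic lines of $G$ are spanned by $(\xi,1)^T$, where
$$G_{11}\xi^2+(G_{12}+G_{21})\xi+G_{22}=0.$$
Since $G_{11}\ne0$, the roots can be labelled continuously in $\omega$. The floor of $G(j\omega)$ therefore consists of two rays with continuous arguments $\alpha_1,\alpha_2$, which start in $(-\pi/2,\pi/2)$. Sectoriality keeps $|\alpha_1-\alpha_2|<\pi$. Define $\beta_1,\beta_2$ for $K$ in the same way.

Each sum $\alpha_i+\beta_l$ starts in $(-\pi,\pi)$. It cannot reach $\pm\pi$, since the power cones would then share a nonzero point. Hence, at every frequency,
$$\operatorname{conv}F(A)\cap\operatorname{conv}F(-\bar B)=\{0\}. \tag{10}$$

*Step 2: proof of (9).* Suppose that a nonzero point lies in both convex hulls in (9). By (6) and (10), it belongs to at least one of the two power cones, and by (iii) it does not belong to both. By symmetry, assume that it lies in $\Sigma(-\bar B)$ and in
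$$\Pi=\operatorname{conv}\Sigma(A)\setminus\Sigma(A).$$

The set $\Pi$ is relatively open in $\mathbb C\times[0,\infty)$. Indeed, at a point of (6) we have $m(w)>0$, so $w$ lies strictly between the two rays of $F(A)$. Moreover, $m$ is lower semicontinuous because $\Sigma(A)$ is closed.

The complement of $\operatorname{conv}\Sigma(A)$ is open as well. The connected set $\Sigma(-\bar B)\setminus\{0\}$ avoids $\Sigma(A)$ and meets $\Pi$, so it is contained in $\Pi$. By (6), $F(-\bar B)\subset\operatorname{conv}F(A)$, which contradicts (10). ∎
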